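\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\Win}{\mathcal{W}}
\newcommand{\Tot}{\mathcal{T}}

\title{Collisions in Windowed Backoff\\[4pt]
\large A Short Proof of the Tight Bounds for a Single Batch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backoff algorithms let devices share a channel, and in wireless networks their running time depends heavily on how many collisions they cause. For a single batch of $n$ packets, Anderton, Chakraborty, and Young determined this number with high probability. It is $\Theta(n)$ for binary exponential backoff and Sawtooth-Backoff, $\Theta(n\log n/\log\log n)$ for Log-Backoff, and $\Theta(n\log\log n/\log\log\log n)$ for LogLog-Backoff. Their argument treats the algorithms one at a time, and its upper bounds rely on earlier makespan theorems.

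Here, we derive all of these bounds from two short lemmas that hold for any fixed sequence of windows. One is a union bound over collision-free slots; the other charges transmissions to successes. The only probabilistic result we cite for this purpose is the bounded-differences inequality, and no makespan theorem is needed. The same proof gives the leading constants for Log-Backoff and LogLog-Backoff.
\end{abstract}

\section{Introduction}\label{sec:intro}

\defn{Binary exponential backoff (BEB)} was introduced for Ethernet~\cite{MB}, and it now governs channel access in WiFi. A standard test for it is a single \defn{batch} of $n$ packets that all arrive at once. The usual metric is \defn{makespan}, the number of slots until every packet has been delivered. BEB has makespan $\Theta(n\log n)$, and Log-Backoff (LB), LogLog-Backoff (LLB), and Sawtooth-Backoff (STB) each do asymptotically better~\cite{BFHKL,GT,GL}.

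Anderton, Chakraborty, and Young~\cite{ACY} found that this advantage disappears in simulations of WiFi, where a collision costs far more than one slot. Their main theoretical result explains why, by giving tight bounds on the number of collisions under each of the four algorithms.

That result takes some work. For LLB and LB, the lower bound passes to an auxiliary algorithm, bounds the successes in one window, shows that few packets leave early, and only then counts collisions. Every upper bound calls on a makespan theorem, whose proof must follow the batch down to its last packet. This raises a question: \emph{Can collisions be counted without tracking how many packets remain after each window?} We show that they can.

\subsection{The Theoretical Model}\label{sec:model}

We use the model of~\cite{ACY}, which rests on three assumptions.
\begin{itemize}
\item {\bf A0.} Time is divided into slots, and one transmission fills one slot.
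\item {\bf A1.} A packet that transmits alone in a slot \defn{succeeds}. A slot with two or more transmissions is a \defn{collision}, and all of these transmissions fail.
\item {\bf A2$^*$.} Each collision is charged $D\geq 1$ slots of delay.
\end{itemize}
For an algorithm $A$, let $\Win_A$ be the makespan without these charges, and let $\Col_A$ be the number of collisions. The \defn{execution time} is $\Tot_A=\Win_A+D\cdot\Col_A$.

We write $\lg$ for $\log_2$, and $x\sim y$ for $x=(1+o(1))y$. An event holds \defn{with high probability (w.h.p.)} if it fails with probability $O(n^{-c})$, where the constant $c>1$ can be chosen freely.

\subsection{Our Main Message}

The collision bounds follow from two observations.

First, \emph{a packet can leave only through a collision-free slot}. Until $s$ such slots have occurred, at least $n-s$ packets remain, and in small windows these packets make collision-free slots rare. One union bound therefore shows both that the packets survive and that they collide.

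Second, \emph{there are at most $n$ successes in the whole execution}. The windows in which a transmission succeeds with probability at least $p$ should therefore contain only $O(n/p)$ transmissions altogether. This holds however many such windows there are, so we never need to know when the last packet finishes.

These observations are Lemmas~\ref{lem:lower} and~\ref{lem:upper}. Together with a deterministic count of slots, they give Theorem~\ref{thm:main}, which contains the bounds of~\cite{ACY} on $\Col_A$ for all four algorithms.

\section{A Single Batch}\label{sec:batch}

A \defn{schedule} is a fixed partition of the slots into consecutive \defn{windows} of sizes $w_1,w_2,\dots$. All $n$ packets are present from the first slot, and a packet is \defn{active} until it succeeds. In each window, every active packet transmits in one slot chosen independently and uniformly at random. We let the schedule continue after the last success, since this adds no collisions. The initial size $w_1$ is a constant.

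\medskip\noindent{\bf LB and LLB.} Here $w_1\geq4$ and
\[
w_{i+1}=\left\lceil \bigl(1+1/g(w_i)\bigr)w_i\right\rceil,
\]
where $g(w)=\lg w$ for LB and $g(w)=\lg\lg w$ for LLB.

\medskip\noindent{\bf BEB and STB.} A \defn{doubling schedule} is a sequence of \defn{runs}. Run $j\geq 0$ opens with a window of size $2^jw_1$. Each further window of the run is half the size of the one before, rounded down, and the run stops at a prescribed point. Under BEB, each run stops after its first window. Under STB, it continues down to a constant minimum size.

\medskip\noindent{\bf Counting Slots.} Let $t(w)$ be the number of slots that precede the first window of size greater than $w$.

\begin{lemma}\label{lem:slots}
For a doubling schedule, $w/2<t(w)<4w$ whenever $w\geq w_1$. For LB and LLB, $t(w)\sim w\,g(w)$ as $w\to\infty$.
\end{lemma}
\begin{proof}
In a doubling schedule, $t(w)$ counts whole runs, and the last of these opens with a window of size in $(w/2,w]$. Each run is less than twice as long as its first window, so summing a geometric series gives the claim.

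For LB and LLB, let $w_k$ be the last size that is at most $w$, so that $w_{k+1}\sim w$. Let $d_i=w_{i+1}-w_i=\lceil w_i/g(w_i)\rceil$. For $i\leq k$ we have $w_i\leq g(w)d_i$, and summing gives $t(w)\leq g(w)w_{k+1}$. Conversely, $w_i\sim g(w)d_i$ uniformly over the sizes $w_i\in[w/\lg w,\,w]$, and the corresponding $d_i$ sum to $(1-o(1))w$.
\end{proof}

\section{Tight Bounds on Collisions}\label{sec:theory}

We prove the following.

\begin{theorem}\label{thm:main}
Consider a single batch of $n$ packets, where $n$ is sufficiently large.
\begin{itemize}
\item[(a)] Under any doubling schedule $A$, with probability $1-e^{-\Omega(n)}$,
\[
n/40\leq \Col_A\leq 37n.
\]
\item[(b)] Let $A$ be LB or LLB, let $L=g(n)$, and let $\delta>0$ be any constant. With probability at least $1-e^{-n/\lg n}$,
\[
(1-\delta)\frac{nL}{\ln L}\leq \Col_A\leq(1+\delta)\frac{nL}{\ln L}.
\]
\end{itemize}
In particular, w.h.p.\ $\Col_{\rm BEB}=\Theta(n)$, $\Col_{\rm STB}=\Theta(n)$,
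\[
\Col_{\rm LB}=\Theta\!\left(\frac{n\log n}{\log\log n}\right),
\quad\text{and}\quad
\Col_{\rm LLB}=\Theta\!\left(\frac{n\log\log n}{\log\log\log n}\right).
\]
\end{theorem}

Section~\ref{sec:lemmas} proves the two general lemmas. We apply them to obtain part~(a) in Section~\ref{sec:doubling} and part~(b) in Section~\ref{sec:slow}. Execution time is treated in Section~\ref{sec:total}.

\subsection{Analyzing $\Col_A$}\label{sec:lemmas}

We use one elementary estimate and one standard inequality. The estimate follows from $1+x\leq e^x$ with $x=1/(v-1)$.

\begin{fact}\label{fact:success}
In a window of size $v\geq2$ with $m\geq1$ active packets, each packet succeeds with probability $(1-1/v)^{m-1}\geq e^{-(m-1)/(v-1)}$.
\end{fact}

The inequality is the method of bounded differences, which is also the tool of~\cite{ACY}. We state the exponential-moment form from which the usual tail bound is derived.

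\begin{theorem}[McDiarmid~\cite{McD}; see the proof of Theorem~6.2 in~\cite{BLM}]\label{thm:mobd}
Let $S$ be a function of $m$ independent random variables, and suppose that changing any one of them changes $S$ by at most $c$. Then, for every real $\theta$,
\[
E\bigl[e^{\theta S}\bigr]\leq \exp\bigl(\theta E[S]+\theta^2c^2m/8\bigr).
\]
\end{theorem}

Our first lemma supplies every lower bound. Call a slot \defn{free} if it holds at most one transmission.

\begin{lemma}\label{lem:lower}
Fix any schedule, integers $1\leq s\leq T$, and a real $\lambda\geq1$. Suppose that the first $T$ slots lie in windows of size at most $(n-s)/\lambda$. Then
\[
\Pr(\text{at least $s$ of these slots are free})\leq\bigl(\lambda e^{2-\lambda}\,T/s\bigr)^s.
\]
\end{lemma}
\begin{proof}
Fix a set $F$ of $s$ slots among the first $T$. Suppose that $F$ consists of the first $s$ free slots of the execution. Every success occupies a free slot, so each window that meets $F$, say in $a$ slots, has the following property:
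\begin{quote}
$(*)$ The window starts with at least $n-s$ active packets, and its $a$ slots in $F$ receive at most $a$ transmissions in total.
\end{quote}

To bound the probability of $(*)$, condition only on the history before the window. Let the window have size $v$ and start with $m$ active packets. If $m<n-s$, then $(*)$ fails. Otherwise, $m/v\geq\lambda$. The number $X$ of transmissions in the $a$ slots is binomial with parameters $m$ and $a/v$, so Markov's inequality gives
\[
\Pr(X\leq a)\leq\lambda^aE\bigl[\lambda^{-X}\bigr]
=\lambda^a\Bigl(1-\Bigl(1-\frac1\lambda\Bigr)\frac av\Bigr)^m
\leq\bigl(\lambda e^{1-\lambda}\bigr)^a.
\]
Multiplying these conditional bounds, $(*)$ holds for all windows that meet $F$ with probability at most $(\lambda e^{1-\lambda})^s$. A union bound over the $\binom Ts\leq(eT/s)^s$ choices of $F$ completes the proof.
\end{proof}

Our second lemma supplies every upper bound. For $0<p\leq1$, call a window \defn{$p$-light} if, given the history before it, each active packet succeeds in it with probability at least $p$. A window with no active packets is $p$-light.

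\begin{lemma}\label{lem:upper}
Fix any schedule, and let $R$ be the total number of transmissions in $p$-light windows. Then $\Pr(R\geq4n/p)\leq e^{-pn}$.
\end{lemma}
\begin{proof}
If window $i$ is $p$-light, let $m_i$ and $S_i$ be its numbers of transmissions and successes; otherwise, set both to $0$. Given the history before window $i$, the value $m_i$ is determined and $S_i$ has mean at least $pm_i$. Moving one transmission affects only two slots, so it changes $S_i$ by at most $2$. Theorem~\ref{thm:mobd} with $\theta=-p$ and $c=2$ gives
\[
E\bigl[\exp(p^2m_i/2-pS_i)\bigm|\text{history before window $i$}\bigr]\leq1.
\]
Hence $E\bigl[\exp\sum_{i\leq k}(p^2m_i/2-pS_i)\bigr]\leq1$ for every $k$. Since $\sum_iS_i\leq n$ always, letting $k\to\infty$ gives $E\bigl[e^{p^2R/2}\bigr]\leq e^{pn}$ by monotone convergence. By Markov's inequality, $\Pr(R\geq4n/p)\leq e^{pn-2pn}$.
\end{proof}

\subsection{Upper and Lower Bounding Collisions in BEB and STB}\label{sec:doubling}

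\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\emph{Lower bound.} Take $T=t(n/10)$, $s=\lceil T/2\rceil$, and $\lambda=6$. By Lemma~\ref{lem:slots}, $n/20<T<2n/5$. Thus $(n-s)/\lambda\geq n/10$, and Lemma~\ref{lem:lower} applies. Except with probability $(12e^{-4})^s\leq2^{-n/40}$, fewer than half of the first $T$ slots are free, and then $\Col_A\geq n/40$.

\emph{Upper bound.} Take $p=1/e$. A window with at least as many slots as active packets is $p$-light, by Fact~\ref{fact:success} (trivially, if it has one slot). The first $t(n)$ slots hold fewer than $4n$ collisions.

Consider any later run. Suppose that it starts with $m$ active packets and has $r$ transmissions in its $p$-light windows. These windows hold at most $r$ collisions. The other windows of the run have size less than $m$, and since sizes halve, they contain at most $2m$ slots in total. The first window of the run is larger than $n$, so it is $p$-light and $m\leq r$. The run therefore has at most $3r$ collisions.

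Summing over runs, $\Col_A\leq4n+3R$. By Lemma~\ref{lem:upper}, this is at most $(4+12e)n<37n$, except with probability $e^{-n/e}$.
\end{proof}

\subsection{Upper and Lower Bounding Collisions in LLB and LB}\label{sec:slow}

We apply Lemma~\ref{lem:lower} just below the window size $n/\ln L$, and Lemma~\ref{lem:upper} just above it.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix a constant $0<\epsilon<1$. Note that $L\to\infty$ and $L\leq\lg n$. For $w=\Theta(n/\ln L)$ we have $g(w)\sim L$, so $t(w)\sim wL$ by Lemma~\ref{lem:slots}.

\emph{Lower bound.} Take $s=\lceil\epsilon n\rceil$, $\lambda=(1+\epsilon)\ln L$, and $T=t\bigl((n-s)/\lambda\bigr)$. Then $s=o(T)$ and $\lambda T=O(nL)$. Hence $\lambda e^{2-\lambda}T/s=O(L^{-\epsilon})$, which is at most $1/2$ for large $n$. By Lemma~\ref{lem:lower}, except with probability $2^{-\epsilon n}$,
\[
\Col_A\geq T-s\sim\frac{1-\epsilon}{1+\epsilon}\cdot\frac{nL}{\ln L}.
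\]

\emph{Upper bound.} Take $w=\lceil n/((1-\epsilon)\ln L)\rceil$ and $p=L^{\epsilon-1}$, so that $e^{-n/w}\geq p$. Every window after the first $t(w)$ slots has size at least $w+1$, so it is $p$-light by Fact~\ref{fact:success}. By Lemma~\ref{lem:upper}, except with probability $\exp(-nL^{\epsilon-1})$,
\[
\Col_A\leq t(w)+4nL^{1-\epsilon}\sim\frac1{1-\epsilon}\cdot\frac{nL}{\ln L}.
\]

For large $n$, the two failure probabilities sum to at most $e^{-n/\lg n}$. Choosing $\epsilon$ small enough in terms of $\delta$ completes the proof.
\end{proof}

\subsection{Applying the Bounds to Execution Time}\label{sec:total}

Theorem~\ref{thm:main} is now proved. The execution time has one other term, the makespan $\Win_A$, whose w.h.p.\ order was known before~\cite{ACY}. Table~\ref{table:bounds} quotes these bounds as they are collected there. This is the only place where we use them.

\begin{table}[ht]
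\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
{\bf Algorithm $A$} & $\Win_A$ (\cite{BFHKL,GT,GL}) & $\Col_A$ (Theorem~\ref{thm:main}) & $\Tot_A$\\
\hline
BEB & $\Theta(n\log n)$ & $\Theta(n)$ & $\Theta(nD+n\log n)$\\
LLB & $\Theta\bigl(\frac{n\log\log n}{\log\log\log n}\bigr)$ & $\Theta\bigl(\frac{n\log\log n}{\log\log\log n}\bigr)$ & $\Theta\bigl(\frac{n\log\log n}{\log\log\log n}\,D\bigr)$\\
LB & $\Theta\bigl(\frac{n\log n}{\log\log n}\bigr)$ & $\Theta\bigl(\frac{n\log n}{\log\log n}\bigr)$ & $\Theta\bigl(\frac{n\log n}{\log\log n}\,D\bigr)$\\
STB & $\Theta(n)$ & $\Theta(n)$ & $\Theta(nD)$\\
\hline
\end{tabular}
\caption{Bounds that hold w.h.p.\ for a single batch of $n$ packets.}\label{table:bounds}
\end{table}

\begin{corollary}[\cite{ACY}]
For a single batch of $n$ packets and any $D\geq1$, the bounds on $\Tot_A$ in Table~\ref{table:bounds} hold w.h.p.
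\end{corollary}
\begin{proof}
Substitute the second and third columns into $\Tot_A=\Win_A+D\cdot\Col_A$.
\end{proof}

\section{Discussion}\label{sec:discussion}

We record what the proof says about variants of the four algorithms, and what it leaves untouched.

\subsection{Collisions in Truncated Sawtooth-Backoff}

Truncated Sawtooth-Backoff~\cite{BKPY} ends each run of STB early. It is remarked in~\cite{ACY}, without proof, that this algorithm also has $\Theta(n)$ collisions. Theorem~\ref{thm:main}(a) confirms this for every prescribed choice of stopping points.

\subsection{Scope of Our Findings}

\noindent{\bf Does the initial window size matter?} Any constant $w_1\geq4$ will do. The analysis of LLB in~\cite{ACY} assumes a very large constant in order to compare LLB with an auxiliary algorithm. Our lemmas apply to LLB directly, so no comparison is needed.

\medskip\noindent{\bf What if window sizes are repeated?} LB and LLB are sometimes defined by using each size $w$ for $\Theta(g(w))$ consecutive windows and then doubling it. The auxiliary algorithms LB* and LLB* of~\cite{ACY} have this form. Sizes are still nondecreasing, and a geometric series gives $t(w)=\Theta(w\,g(w))$. The argument of Section~\ref{sec:slow} with $\epsilon=1/2$ then gives $\Theta(nL/\ln L)$ collisions w.h.p. We do not claim the leading constant for these variants.

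\medskip\noindent{\bf Does the argument also bound makespan?} It gives a lower bound, since $\Win_A\geq\Col_A$, and this has the right order for LB, LLB, and STB. We do not reprove the makespan upper bounds, nor the $\Omega(n\log n)$ bound for BEB. Those depend on the last few packets, which can use many slots while causing few collisions.

\section{Related Work}\label{sec:related}

\noindent{\bf Collision Bounds.} The asymptotic orders in Theorem~\ref{thm:main} are due to Anderton, Chakraborty, and Young~\cite{ACY}, following a preliminary version by Anderton and Young~\cite{AY}. We take two ideas from these papers. One is to look at windows of size $\Theta(n/\log L)$, a scale that goes back to Bender et al.~\cite{BFHKL}. The other is that scarce successes leave many packets to collide. In~\cite{ACY}, survival and collisions are established separately, with concentration bounds applied window by window; Lemma~\ref{lem:lower} replaces these steps with one count. To our knowledge, the leading constants in Theorem~\ref{thm:main}(b) have not appeared before.

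\medskip\noindent{\bf Makespan Bounds.} Monotonic backoff on a batch was analyzed by Bender et al.~\cite{BFHKL} using delay sequences, and STB originates in~\cite{GT,GL}. The simplest makespan proofs that we know are those of Zhou, Calvert, and Young~\cite{ZCY}, which include BEB, LLB, and STB. They prove a correlation inequality for slots that hold one packet, use Chernoff bounds to follow the number of survivors by induction, and finish the last packets with a separate argument. Their analysis of LLB already uses the fact behind our choice of $p$: in a window of size $cn/\ln L$, a packet succeeds with probability at least $L^{-O(1/c)}$. For counting collisions, Lemma~\ref{lem:upper} makes both the induction and the final stage unnecessary.

\medskip\noindent{\bf Techniques.} The methods in our two lemmas are standard. Lemma~\ref{lem:lower} combines Chernoff's bound with a union bound over witnesses, in the spirit of delay-sequence arguments. Lemma~\ref{lem:upper} is an exponential supermartingale argument. Our contribution is the choice of what to count: the first $s$ free slots, and the transmissions in light windows.

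\medskip\noindent{\bf Costly Collisions.} Later work designs algorithms for channels on which collisions are expensive, both for a batch~\cite{BCY} and for the dynamic wakeup problem~\cite{BY}. The survey~\cite{BCGY} covers contention resolution more broadly.

\section{Concluding Remarks and Open Questions}

We have shown that the collision bounds for BEB, LB, LLB, and STB on a single batch follow from two schedule-independent lemmas and a count of slots. Some questions remain. Our constants for doubling schedules are loose. Can they be sharpened enough to explain the factor of roughly $2$ between STB and BEB in the simulations of~\cite{ACY}? Both lemmas also use the fact that all packets share the same windows. Is there a comparably short analysis when packets arrive at different times?

\end{document}
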